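\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\J}{\mathcal{J}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\numberwithin{equation}{section}
\usepackage{hyperref}

\title{An Elementary Proof of the Hurwitz Expansion for the Jacobi Unitary Ensemble on a General Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sushkov expanded the correlators $\langle\prod_j\tr X^{\lambda_j}\rangle$ of the Jacobi Unitary Ensemble with arbitrary real endpoints $p,q$ in triple monotone Hurwitz numbers. His proof starts from the case $(p,q)=(0,1)$, which Gisonni, Grava and Ruzza had deduced from the Schur--Selberg integral. We give a short direct proof, for all real $p,q$ and all exponents with $\mathrm{Re}\,\alpha,\mathrm{Re}\,\beta>-1$. A change of variables evaluates the average of $\det^{-M}(I-TX)$, where $M=\alpha+\beta+2N$. The Taylor coefficients in $T$ give a linear equation for the correlators, and for $|M|>|\lambda|-1$ a geometric series solves it. The argument uses neither the case $(0,1)$ nor Schur functions, characters or Selberg-type evaluations. Applying a character to the same equation recovers Sushkov's formula for the normalized Schur--Selberg integral on $[p,q]$.
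\end{abstract}

\section{Introduction and main results}
\label{sec:intro}

\subsection{The Jacobi Unitary Ensemble and its correlators}

Let $N\ge1$ and $\mathrm{Re}\,\alpha,\mathrm{Re}\,\beta>-1$, and write $\dif Y$ for the Lebesgue measure on $N\times N$ Hermitian matrices. The standard Jacobi Unitary Ensemble is the measure
\begin{equation}
    \label{eq:measure}
    \frac1C\,\det{}^{\alpha}Y\,\det{}^{\beta}(I-Y)\,\dif Y,\qquad 0<Y<I,
\end{equation}
where the constant $C\ne0$ makes the total mass equal to $1$. We never need the value of $C$. For non-real exponents \eqref{eq:measure} is a finite complex measure. In all cases $\langle\,\cdot\,\rangle$ stands for the integral against it. Following \cite{Sushkov}, for any real $p,q$ we set
\begin{equation}
    \label{eq:X}
    X=X_{p,q}:=qY+p(I-Y).
\end{equation}
When $p<q$, this matrix has spectrum in $[p,q]$ and density proportional to $\det^\alpha(X-pI)\det^\beta(qI-X)$.

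\paragraph{Notation.}
We put
\[
    M_A=N+\alpha=c_AN,\qquad M_B=N+\beta=c_BN,\qquad M=M_A+M_B,
\]
and
\begin{equation}
    \label{eq:t}
    t_m=M_Aq^m+M_Bp^m=N(c_Aq^m+c_Bp^m),\qquad m\ge1.
\end{equation}
A partition $\lambda\vdash n$ has $\ell(\lambda)$ parts, and $[\lambda]\subset\Sn$ is the set of permutations of cycle type $\lambda$. Permutations are composed from right to left. Complex powers of positive numbers are defined through the real logarithm.

\begin{dfn}[\cite{GGR,Sushkov}]
    \label{def:h}
    Let $\lambda,\mu,\nu\vdash n$ and $g\in\mathbb Z$, and put
    \begin{equation}
        \label{eq:RH}
        r=2g-2-n+\ell(\lambda)+\ell(\mu)+\ell(\nu).
    \end{equation}
    The \emph{triple monotone Hurwitz number} $h_g(\lambda,\mu,\nu)$ counts the tuples $(w,w',\tau_1,\dots,\tau_r)$ with
    \[
        w\in[\mu],\qquad w'\in[\nu],\qquad ww'\tau_1\cdots\tau_r\in[\lambda],
    \]
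    in which the transpositions $\tau_i=(a_i\,b_i)$, $a_i<b_i$, are \emph{monotone}, meaning that $b_1\le\dots\le b_r$. It is zero if $r<0$.
\end{dfn}

Our purpose is to give a simple proof of the main result of \cite{Sushkov}, which is Theorem~1.4 there. We state it with an explicit range of convergence.

\begin{thm}
    \label{thm:main}
    Let $p,q\in\mathbb R$, $\mathrm{Re}\,\alpha,\mathrm{Re}\,\beta>-1$ and $\lambda\vdash n\ge1$. If $N|c_A+c_B|>n-1$, then
    \begin{equation}
        \label{eq:main}
        \begin{aligned}
        \Bigl\langle\prod_{j=1}^{\ell(\lambda)}\tr X_{p,q}^{\lambda_j}\Bigr\rangle
        ={}&\sum_{g\in\mathbb Z}\frac{(-1)^n}{N^{2g-2+\ell(\lambda)}}\\
        &\times\sum_{\mu,\nu\vdash n}
        \frac{\prod_{i=1}^{\ell(\nu)}(c_Aq^{\nu_i}+c_Bp^{\nu_i})}
             {(-c_A-c_B)^{2g-2+\ell(\lambda)+\ell(\mu)+\ell(\nu)}}\,
        \frac{h_g(\lambda,\mu,\nu)}{|[\lambda]|},
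        \end{aligned}
    \end{equation}
    and the series converges absolutely. In particular, \eqref{eq:main} is the Laurent expansion of the correlator as $N\to\infty$ with $c_A,c_B$ fixed.
\end{thm}

\subsection{The Schur--Selberg integral on $[p,q]$}

For $p<q$ and $\ell(\lambda)\le N$, consider
\[
    I_\lambda=\int_{(p,q)^N}s_\lambda(x)\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^N(x_i-p)^\alpha(q-x_i)^\beta\,\dif^Nx,
\]
where $s_\lambda$ is the Schur polynomial. The ratio $I_\lambda/I_\varnothing$ was found in \cite[Theorem~1.5]{Sushkov}. It also follows from our argument, in the following equivalent form.

\begin{thm}
    \label{thm:SS}
    Let $p<q$, $\mathrm{Re}\,\alpha,\mathrm{Re}\,\beta>-1$, and let $\lambda\vdash n\ge 1$ have at most $N$ parts. Then
    \begin{equation}
        \label{eq:SS}
        \frac{I_\lambda}{I_\varnothing}
        =\prod_{(i,j)\in\lambda}\frac{N+j-i}{M+j-i}\;
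        \sum_{\nu\vdash n}\frac{\chi^\lambda(\nu)}{z_\nu}\prod_{k=1}^{\ell(\nu)}t_{\nu_k},
    \end{equation}
    where $\chi^\lambda$ is the irreducible character of $\Sn$ indexed by $\lambda$, and $z_\nu=n!/|[\nu]|$.
\end{thm}

\subsection{Earlier work and the plan of the paper}

Gisonni, Grava and Ruzza \cite{GGR} proved \eqref{eq:main} for $(p,q)=(0,1)$. They expanded the partition function in Schur functions, evaluated the coefficients by the Schur--Selberg integral, and returned to permutations by means of characters and central idempotents. Sushkov \cite{Sushkov} takes their formula as input and expands the powers of $(q-p)Y+pI$ binomially. The resulting terms belong to different symmetric groups. He lifts them to $\Sn$, using a reordering of the indices for each subset, and then sums over the subsets. The proof below replaces both stages and treats all $p,q$ at once.

The ingredients are classical. The determinant average in Lemma~\ref{lem:average} is a matrix form of Euler's beta integral, of the type studied by Herz \cite{Herz}; more general formulas for real matrix Dirichlet laws are due to Letac, Massam and Richards \cite{LMR}. Lemma~\ref{lem:cycles} is the cycle expansion behind the extension of MacMahon's master theorem in \cite{FZ,VJ}, and Lemma~\ref{lem:jucys} is due to Jucys \cite{Jucys}. We prove all three.

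The idea of writing moments of complex Wishart and beta matrices as convolutions on $\Sn$ appears in \cite{GLM,CC}. Producing monotone factorizations by inverting Jucys' product comes from Weingarten calculus \cite{Novak,MN}. That device has been applied to inverse Wishart matrices in \cite{CDO}, and Coulter, Do and Moskovsky \cite{CDM} developed a closely related calculus for random projections of integer rank. Our contribution is the observation that the determinant average, expanded in $T$, already gives Theorem~\ref{thm:main}. No Gaussian or unitary matrix model is required, and hence no continuation from integer $\alpha,\beta$.

\paragraph{Plan of the paper.}
Section~\ref{sec:prelim} contains the two combinatorial lemmas, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. These two sections are the whole proof and rely on no cited result. Section~\ref{sec:special} records special cases, Section~\ref{sec:SS} derives Theorem~\ref{thm:SS}, and Section~\ref{sec:conclusion} closes with a comment and a question.

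\section{Preliminaries}
\label{sec:prelim}

For $\sigma\in\Sn$, let $\ell(\sigma)$ be the number of its cycles. For a sequence $v=(v_1,v_2,\dots)$ and an $N\times N$ matrix $X$, we use the products over the cycles $c$ of $\sigma$
\[
    v_\sigma=\prod_c v_{|c|},\qquad
    \tr_\sigma X=\prod_c\tr X^{|c|}=\sum_{i_1,\dots,i_n=1}^N\ \prod_{k=1}^nX_{i_k\,i_{\sigma(k)}}.
\]

\subsection{Exponentials of traces}

Let $E_{ij}$ denote the matrix units.

\begin{lemma}
    \label{lem:cycles}
    Fix indices $i_k,j_k\in\{1,\dots,N\}$, $1\le k\le n$, and put $T=\sum_ks_kE_{j_ki_k}$. The coefficient of $s_1\cdots s_n$ in $\exp\sum_{m\ge1}\frac{v_m}{m}\tr(TX)^m$ equals
    \[
        \sum_{\sigma\in\Sn}v_\sigma\prod_{k=1}^nX_{i_k\,j_{\sigma(k)}}.
    \]
\end{lemma}

\begin{proof}
    Let $B\subset\{1,\dots,n\}$ have $m\ge1$ elements. The coefficient of $\prod_{k\in B}s_k$ in $\tr(TX)^m$ is the sum of
    \[
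        X_{i_{k_1}j_{k_2}}X_{i_{k_2}j_{k_3}}\cdots X_{i_{k_m}j_{k_1}}
    \]
    over all orderings $k_1,\dots,k_m$ of $B$. Rotating an ordering does not change this term, so division by $m$ leaves one term for each cycle on $B$. Taking the exponential multiplies these contributions over the blocks $B$ of a set partition of $\{1,\dots,n\}$, and sums over all set partitions. A set partition with a cycle on each block is a permutation.
\end{proof}

\subsection{Young--Jucys--Murphy elements}

In the group algebra $\mathbb C[\Sn]$, put
\[
    \J_k=\sum_{i<k}(i\,k),\qquad \Omega_z=\sum_{\sigma\in\Sn}z^{\ell(\sigma)}\sigma .
\]

\begin{lemma}
    \label{lem:jucys}
    We have $\Omega_z=(z+\J_n)\cdots(z+\J_1)$. For $|z|>n-1$,
    \begin{equation}
        \label{eq:inverse}
        \Omega_z^{-1}=(-1)^n\sum_{r\ge0}(-z)^{-n-r}\sum_{\tau_1,\dots,\tau_r\ \mathrm{monotone}}\tau_1\cdots\tau_r,
    \end{equation}
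    and the sum over all tuples converges absolutely.
\end{lemma}

\begin{proof}
    Each element of $\mathfrak S_k$ is, in a unique way, either some $\sigma\in\mathfrak S_{k-1}$ with the fixed point $k$ added, or a product $(i\,k)\sigma$ with $i<k$ and $\sigma\in\mathfrak S_{k-1}$. The first operation adds one cycle, while the second inserts $k$ into an existing cycle. Induction gives the product formula. Now expand each factor of $(z+\J_1)^{-1}\cdots(z+\J_n)^{-1}$ as a geometric series. This yields \eqref{eq:inverse}, with absolute convergence because $\J_k$ is a sum of $k-1<|z|$ transpositions.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We compute one average, take its Taylor coefficients, and solve the linear equation that results.

\subsection{The average of a determinant}

\begin{lemma}
    \label{lem:average}
    For every sufficiently small Hermitian matrix $T$,
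    \begin{equation}
        \label{eq:average}
        \bigl\langle\det{}^{-M}(I-TX)\bigr\rangle=\det{}^{-M_A}(I-qT)\,\det{}^{-M_B}(I-pT).
    \end{equation}
\end{lemma}

\begin{proof}
    We need one Jacobian. If $R$ is positive definite with eigenvalues $\rho_i$, then in an eigenbasis of $R$ the map $H\mapsto RHR$ multiplies $H_{ij}$ by $\rho_i\rho_j$. Its Jacobian on Hermitian matrices is therefore $\prod_{i,j}\rho_i\rho_j=\det^{2N}R$.

    Put $P=I-qT$ and $Q=I-pT$. These matrices commute and are positive definite. Substitute $Y=(I+Z)^{-1}$, so that $Z$ runs over the cone $Z>0$. The differential of this map is $H\mapsto-YHY$, whence $\dif Y=\det^{-2N}(I+Z)\,\dif Z$. Also $I-Y=Z(I+Z)^{-1}$, and by \eqref{eq:X}
    \[
        I-TX=PY+Q(I-Y)=(P+QZ)(I+Z)^{-1}.
    \]
    In particular $\det(I-TX)>0$, since $P+QZ=Q(Q^{-1}P+Z)$. The total exponent of $\det(I+Z)$ in the integral is $M-\alpha-\beta-2N=0$, so
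    \begin{equation}
        \label{eq:cone}
        C\,\bigl\langle\det{}^{-M}(I-TX)\bigr\rangle=\int_{Z>0}\det{}^\beta Z\,\det{}^{-M}(P+QZ)\,\dif Z.
    \end{equation}

    Replace $Z$ by $RZR$, where $R=(Q^{-1}P)^{1/2}$. Then $P+QZ$ becomes $QR(I+Z)R$, whose determinant is $\det P\,\det(I+Z)$. The measure $\det^\beta Z\,\dif Z$ is multiplied by $\det^{2\beta+2N}R=(\det P/\det Q)^{M_B}$. Hence \eqref{eq:cone} equals $\det^{M_B-M}P\,\det^{-M_B}Q$ times its value at $T=0$. That value is $C$, and $M_B-M=-M_A$.
\end{proof}

\subsection{An equation in the group algebra}

Collect the correlators of degree $n$, and the numbers \eqref{eq:t}, into the elements
\[
    \Theta=\sum_{\sigma\in\Sn}\langle\tr_\sigma X\rangle\,\sigma,\qquad
    \Phi=\sum_{\sigma\in\Sn}t_\sigma\,\sigma .
\]

\begin{lemma}
    \label{lem:equation}
    For all $n,N\ge1$ we have $\Theta\,\Omega_M=\Omega_N\,\Phi$.
\end{lemma}

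\begin{proof}
    Since $-\log\det(I-W)=\sum_{m\ge1}\frac1m\tr W^m$ for small $W$, identity \eqref{eq:average} reads
    \[
        \Bigl\langle\exp\sum_{m\ge1}\frac Mm\tr(TX)^m\Bigr\rangle=\exp\sum_{m\ge1}\frac{t_m}{m}\tr T^m .
    \]
    As $X$ is bounded, the series converge uniformly for small complex $T$, and we may average term by term. Both sides are thus holomorphic near $T=0$. They agree on Hermitian matrices, which form a real form of the space of all complex matrices, so they have the same Taylor series.

    Apply Lemma~\ref{lem:cycles} to both sides, with the matrix $X$ on the left and the matrix $I$ on the right:
    \[
        \sum_{\sigma\in\Sn}M^{\ell(\sigma)}\Bigl\langle\prod_{k=1}^nX_{i_k\,j_{\sigma(k)}}\Bigr\rangle
        =\sum_{\sigma\in\Sn}t_\sigma\prod_{k=1}^n\delta_{i_k\,j_{\sigma(k)}}.
    \]
    Given $\pi\in\Sn$, set $j_k=i_{\pi(k)}$ and sum over $i_1,\dots,i_n$. We get
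    \[
        \sum_{\sigma\in\Sn}\langle\tr_{\pi\sigma}X\rangle\,M^{\ell(\sigma)}=\sum_{\sigma\in\Sn}N^{\ell(\pi\sigma)}\,t_\sigma .
    \]
    Because $\sigma$ and $\sigma^{-1}$ have the same cycle type, these are the coefficients of $\pi=(\pi\sigma)\sigma^{-1}$ in $\Theta\,\Omega_M$ and in $\Omega_N\Phi$.
\end{proof}

\subsection{Reading off the Hurwitz numbers}

By assumption $|M|>n-1$, so $\Theta=\Omega_N\,\Phi\,\Omega_M^{-1}$. According to \eqref{eq:inverse}, the right-hand side is an absolutely convergent sum of products $ww'\tau_1\cdots\tau_r$ with $\tau_1,\dots,\tau_r$ monotone. For $w\in[\mu]$ and $w'\in[\nu]$, such a product has weight
\begin{equation}
    \label{eq:weight}
    \frac{(-1)^nN^{\ell(\mu)}\,t_{w'}}{(-M)^{n+r}}
    =\frac{(-1)^n\prod_{i=1}^{\ell(\nu)}(c_Aq^{\nu_i}+c_Bp^{\nu_i})}
          {N^{n+r-\ell(\mu)-\ell(\nu)}\,(-c_A-c_B)^{n+r}} .
\end{equation}

Add up the coefficients of all permutations in $[\lambda]$. For $\Theta$ the result is $|[\lambda]|$ times the correlator in \eqref{eq:main}. On the other side we sum \eqref{eq:weight} over the tuples whose product lies in $[\lambda]$. Comparing signs of permutations shows that, for each such tuple, \eqref{eq:RH} holds with an integer $g$. There are $h_g(\lambda,\mu,\nu)$ tuples with given $g,\mu,\nu$, and for them
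\[
    n+r=2g-2+\ell(\lambda)+\ell(\mu)+\ell(\nu).
\]
Substituting this into \eqref{eq:weight} gives \eqref{eq:main}. \qed

\section{Special cases of Theorem \ref{thm:main}}
\label{sec:special}

For $(p,q)=(0,1)$, the product over the parts of $\nu$ in \eqref{eq:main} is $c_A^{\ell(\nu)}$. Thus Section~\ref{sec:proof} also reproves the expansion of the positive correlators in \cite[Theorem~1.3]{GGR}.

For $p=q$ we have $\Phi=p^n\Omega_M$. Lemma~\ref{lem:equation} is then satisfied by $\Theta=p^n\Omega_N$, as it must be for $X=pI$.

For $n=1$ and $n=2$, assuming $M\ne\pm1$ in the second case, Lemma~\ref{lem:equation} gives
\[
    \langle\tr X\rangle=\frac{Nt_1}{M},\qquad
    \langle\tr X^2\rangle=\frac{N\bigl((M-N)t_1^2+(MN-1)t_2\bigr)}{M(M^2-1)}.
\]
On $[0,1]$ the difference of these two moments is
\[
    \frac{NM_AM_B(M-N)}{M(M^2-1)},
\]
which agrees with the value obtained in \cite{GGR} from orthogonal polynomials.

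\section{Proof of Theorem \ref{thm:SS}}
\label{sec:SS}

Characters enter only in this section, where we use three standard facts.
\begin{enumerate}
    \item The eigenvalues of $X$ have density proportional to the integrand of $I_\varnothing$, by Weyl's integration formula. Hence $I_\lambda/I_\varnothing=\langle s_\lambda(X)\rangle$.
    \item The Frobenius formula states that $s_\lambda(X)=\frac1{n!}\sum_{\sigma\in\Sn}\chi^\lambda(\sigma)\tr_\sigma X$; see \cite[I.7]{Macdonald}.
    \item The product $\Omega_z=\prod_k(z+\J_k)$ acts in the irreducible representation $V^\lambda$ as the scalar $\prod_{(i,j)\in\lambda}(z+j-i)$; see \cite{Jucys}.
\end{enumerate}
Take the trace of $\Theta\,\Omega_M=\Omega_N\Phi$ in $V^\lambda$ and divide by $n!$. This gives
\[
    \frac{I_\lambda}{I_\varnothing}\prod_{(i,j)\in\lambda}(M+j-i)
    =\prod_{(i,j)\in\lambda}(N+j-i)\cdot\frac1{n!}\sum_{\sigma\in\Sn}\chi^\lambda(\sigma)\,t_\sigma .
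\]
Since $\mathrm{Re}\,M>2N-2$ and $i\le N$, no factor $M+j-i$ vanishes. Dividing by these factors and grouping the permutations by cycle type, we arrive at \eqref{eq:SS}. \qed

\section{Conclusion and an open problem}
\label{sec:conclusion}

\paragraph{Structural interpretation.}
Each part of the tuple $(w,w',\tau_1,\dots,\tau_r)$ has a separate origin in the proof. The permutation $w$ comes from summing over matrix indices. The permutation $w'$ comes from the right-hand side of \eqref{eq:average}, whose logarithm produces the weights $c_Aq^m+c_Bp^m$. The monotone transpositions remove the effect of the exponent $-M$ on the left-hand side. The endpoints affect only the second of these three parts, which accounts for the factorized dependence on $p,q$ found in \cite{Sushkov}.

\paragraph{Open problem.}
Ruzza \cite{Ruzza} related the Jacobi beta ensemble on $[0,1]$ to $b$-Hurwitz numbers by means of Kadell's integral. Our substitution uses the cone of positive matrices, so it does not apply to a general Dyson index. Is there a proof of comparable simplicity in that setting?

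\end{document}
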